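# The Model Size of the Group Lasso Need Not Concentrate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many blocks the group Lasso selects under Gaussian noise, for a fixed design of full column rank and a fixed regularization parameter. For the Lasso, this number is the unbiased estimate of the degrees of freedom, and it concentrates for every design. We show that concentration can fail for any fixed block size $d\ge2$. With $G$ blocks, and degrees of freedom growing faster than $\log G$, the possible limit laws of the ratio between the number of selected blocks and the degrees of freedom are exactly the probability laws on $[1/d,1]$. We also determine the role of conditioning. For fixed $d\geq 2$ and a regularization parameter at least the noise level, the largest variance of the number of selected blocks over designs with condition number at most $\kappa$ is of order $G\min(\kappa,G)$. For the Lasso it is at most $2G$.

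## 1. Introduction

We observe $y=X\beta_0+\sigma z\in\mathbb R^Q$, where $z$ is a standard Gaussian vector and $\sigma>0$. Throughout, the design $X\in\mathbb R^{Q\times N}$ is deterministic and has rank $N$.

### 1.1. Group Lasso

Let $\mathcal B$ be a partition of $\{1,\dots,N\}$ into $G$ blocks. For a deterministic $\lambda>0$, the group Lasso (Bakin, 1999; Yuan & Lin, 2006) is
$$
\hat\beta(y)=\operatorname*{argmin}_{\beta\in\mathbb R^N}\ \frac12\|y-X\beta\|^2+\lambda\sum_{b\in\mathcal B}\|\beta_b\| .
$$
Its fit is $\hat\mu(y)=X\hat\beta(y)$ and its set of active blocks is $I=\{b:\hat\beta_b\ne0\}$. The *model size* $K$ is the number of active blocks.

### 1.2. Degrees of Freedom and Model Size

The degrees of freedom (DOF) of the fit are $df=\mathbb E\langle z,\hat\mu(y)\rangle/\sigma$. Vaiter et al. (2012a, Theorems 1 and 2) establish the following. Outside a Lebesgue-null transition space $\mathcal H$, the set $I$ is locally constant and $\hat\beta$ is $C^1$, with
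$$
\partial\hat\beta_I=(X_I^TX_I+D)^{-1}X_I^T,\qquad D=\operatorname{diag}\big(\lambda P_b^\perp/\|\hat\beta_b\|\big)_{b\in I}. \tag{1}
$$
Here $P_b^\perp$ projects onto the orthogonal complement of $\hat\beta_b$. Moreover, with $J=X_I\,\partial\hat\beta_I$, the statistic $\widehat{df}=\operatorname{tr}J$ is unbiased for $df$.

For blocks of size at most $d$, formula (1) implies
$$
K\le\widehat{df}\le dK. \tag{2}
$$
When $d=1$ the two quantities coincide, so every result on $\widehat{df}$ is also a result on the selected model. We ask how much of this survives when $d\ge2$. One might hope that the local stability of $I$ can be strengthened to a statistical stability of $K$, or that $K/\widehat{df}$ is nearly deterministic in any large problem.

### 1.3. Previous Works

The identity $\widehat{df}=K$ for the Lasso is due to Zou et al. (2007). Formula (1) is extended to general designs by Vaiter et al. (2012b) and to other penalties by Vaiter et al. (2017). It is known that the size of the active set is not in general an unbiased DOF estimate for the group Lasso; see for instance Bernardi et al. (2025). That fact concerns means and leaves the fluctuations of $K$ open.

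The closest work is Bellec & Zhang (2021). Their second order Stein formula bounds the variance of $\widehat{df}$ for convex penalties. For the Lasso it shows that $\operatorname{Var}K$ is at most $2N$, and at most $\mathbb EK$ up to a logarithmic factor, whatever the conditioning. This argument relies on $K$ being the divergence of the fit. We know of no earlier counterpart, or counterexample, for groups and general fixed designs.

Our upper bound uses three existing tools. The first is the change of variables from $y$ to the solution and its subgradient, developed for groups by Zhou & Min (2017). The second is the formula for the mean projector under determinantal sampling (see Dereziński et al., 2020). The third is the Hubbard–Stratonovich decoupling of a quadratic form, as used for spin systems by Bauerschmidt & Bodineau (2019).

### 1.4. Contributions

Theorem 1 shows that, for fixed $d$ and $df\gg\log G$, inequality (2) is the only asymptotic restriction on the law of $K/df$. Theorem 2 bounds the covariance of the selection indicators linearly in the condition number. Theorem 3 shows that this bound is optimal for each fixed $d\ge2$ when $\lambda\ge\sigma$. Section 2 states these results and Section 3 proves them.

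### 1.5. Notations

We write $|b|$ for the size of a block, and $X_b$, $X_I$ for the corresponding submatrices. A block is *orthonormal* if $X_b^TX_b=\mathrm{Id}$. The condition number $\kappa(X)$ is the ratio of the largest to the smallest singular value of $X$. We set $\mu_0=X\beta_0$ and $s=X^T(y-\hat\mu(y))$. The projection onto the centered Euclidean ball of radius $a$ is $\Pi_a$. The letter $C$ denotes universal constants.

## 2. Main results

### 2.1. Limit Laws of the Model Size

**Theorem 1.** *Fix $d\ge2$.*

1. *Consider any sequence of problems with blocks of size at most $d$ and $df/\log(2G)\to\infty$. Then $\widehat{df}/df\to1$ in $L^2$, and every limit law of $K/df$ is supported on $[1/d,1]$.*

2. *Let $\nu$ be any probability law on $[1/d,1]$, and prescribe any values $\lambda_k\ge\sigma$. There are problems indexed by $k\to\infty$, with $\lambda=\lambda_k$, with $G=kd$ orthonormal blocks of size $d$, with $\beta_0$ supported on a set $I_0$ of $k$ blocks, and with $\kappa(X)=O(G\log^6G)$, such that*
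$$
df/G\to1\qquad\text{and}\qquad K/df\to\nu\ \text{ in law}.
$$

3. *For $\nu$ uniform on $\{1/d,1\}$, these problems can be chosen so that*
$$
\mathbb P(I=I_0)\to\tfrac12\qquad\text{and}\qquad\mathbb P(I=\mathcal B)\to\tfrac12 .
$$

In the last case the group Lasso recovers the support exactly on about half of the samples, and selects every block on the other half. On both halves, $\widehat{df}=(1+o_{\mathbb P}(1))G$.

### 2.2. Variance and Conditioning

These examples are badly conditioned. The next result shows that they have to be.

**Theorem 2.** *For every design of full column rank, every partition, all $\beta_0,\lambda,\sigma$ and all real weights $(a_b)_{b\in\mathcal B}$,*
$$
\operatorname{Var}\Big(\sum_{b\in I}a_b\Big)\le C\,\kappa(X)\sum_{b\in\mathcal B}a_b^2\,|b|^2\log(2|b|).
$$

Suitable weights give the model size, the number of selected coefficients, or the number of falsely selected blocks. The bound involves the condition number of $X$, which is the square root of that of $X^TX$. We do not claim that its dependence on the block sizes is optimal.

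**Theorem 3.** *Let $d\ge2$, $G\ge1$, $\kappa\ge1$ and $\lambda\ge\sigma$. Then*
$$
c_d\,G\min(\kappa,G)\ \le\ \sup\operatorname{Var}K\ \le\ C_d\,G\min(\kappa,G),
$$
*where the supremum is over all $\beta_0$ and all designs with $G$ blocks of size $d$ and $\kappa(X)\le\kappa$. The constants $c_d,C_d>0$ depend only on $d$. The lower bound holds with orthonormal blocks.*

Since $0\le K/G\le1$, this gives the exact threshold for concentration.

**Corollary 1.** *Fix $d\ge2$, $\lambda\geq\sigma$ and a sequence $\kappa_G\ge1$. The convergence $(K-\mathbb EK)/G\to0$ in probability holds for all sequences of problems with $G$ blocks of size $d$ and $\kappa(X)\le\kappa_G$ if, and only if, $\kappa_G=o(G)$.*

## 3. Proofs

Rescaling $y$ and $\lambda$, we take $\sigma=1$. The solution is characterized by
$$
\|s_b\|\le\lambda\ \text{ for all }b,\qquad s_b=\lambda\hat\beta_b/\|\hat\beta_b\|\ \text{ for }b\in I. \tag{3}
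$$
Outside $\mathcal H$, the inequality is strict for $b\notin I$. The residual $y-\hat\mu(y)$ is the projection of $y$ onto the convex set $\{r:\max_b\|X_b^Tr\|\le\lambda\}$. Hence $\hat\mu$ is 1-Lipschitz, and $\hat\beta$ and $s$ are Lipschitz.

Let $P_I$ be the projector onto the range of $X_I$. By (1), $0\preceq J\preceq P_I$, and $J$ fixes the $K$ independent vectors $X_b\hat\beta_b$, $b\in I$. This proves (2).

### 3.1. Proof of Theorem 1

The idea of the construction is as follows. A strongly active block contributes almost $d$ degrees of freedom, yet it fixes the residual exactly in only one direction. Each of its other $d-1$ directions can support one more active block at almost no cost in DOF. We let a single noise coordinate switch all these additional blocks.

Let $\lambda\ge1$, let $k$ be large and put $n=k(d-1)$. Index $k$ *signal blocks* by $i\in\mathbb Z/k\mathbb Z$, and $n$ *null blocks* by the pairs $c=(i,j)$ with $2\le j\le d$. Choose $\delta\in[(\log k)^{-2},1]$ and thresholds $|\theta_c|\le\log k$, and set
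$$
\epsilon=\delta^3/n,\qquad\gamma=\delta^2/n,\qquad L=\lambda/\epsilon .
$$
The observation space has an orthonormal basis made of $e_0$, the $e_{il}$ and the $f_{cl}$, with $1\le l\le d$. We write $z_0,z_{il},z_{cl}$ for the coordinates of $z$, and likewise for other vectors.

Signal block $i$ has columns $e_{i1},\dots,e_{id}$ and true coefficients $(L,0,\dots,0)$. Null block $c=(i,j)$ has true coefficients zero and columns
$$
\begin{aligned}
X_{c,1}&=\Big(1-\frac{\gamma\theta_c}{\lambda}\Big)\frac1k\sum_{i'}e_{i'1}+\alpha_ce_{ij}+\epsilon f_{c1}+\gamma e_0,\\
X_{c,l}&=\sqrt{1-\epsilon^2}\,e_{i+1,l}+\epsilon f_{cl}\qquad(2\le l\le d).
\end{aligned}
$$
The number $\alpha_c=1-O(1/k)$ is chosen so that $\|X_{c,1}\|=1$. There are $G=kd$ blocks, all orthonormal.

For $c=(i,j)$, let $g_c=z_{ij}+z_{c1}$ and
$$
\eta_c=|z_0|+\max_{c'}|\theta_{c'}|+\frac1n\sum_{c'}|g_{c'}|+|g_c|+2 .
$$
Let $\mathcal E=\{\|z\|_\infty\le\log k\}$. The probability of its complement decays faster than any power of $k$.

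**Lemma 1.** *For $k\ge k_0(d)$, the following statements hold, with constants depending only on $d$.*

1. *$\|X\|=O(1)$, and the smallest singular value of $X$ is at least a constant times $\epsilon$.*
2. *On $\mathcal E$, all signal blocks are active, and $\mathbf 1\{c\in I\}=\mathbf 1\{z_0>\theta_c\}$ whenever $|z_0-\theta_c|>\delta\eta_c$.*
3. *$df=kd+O(\sqrt k\log k)$.*

*Proof.* All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\lambda,\delta,\theta$, the indices, and $z\in\mathcal E$.

**1.** Split $\beta=(\beta',x)$ into signal and null coefficients. Along $(e_{il})$, $(f_{cl})$ and $e_0$,
$$
X\beta=\Big(\beta'+Ax,\ \epsilon x,\ \gamma\sum_cx_{c1}\Big)
$$
for a matrix $A$. We have $\|A\|=O(1)$, because $n/k<d$ and each $e_{il}$ with $l\ge2$ occurs in only $d$ null columns. As $\gamma\sqrt n\le1$, we get $\|X\|=O(1)$. Conversely, $\|x\|\le\|X\beta\|/\epsilon$ and $\|\beta'\|\le\|X\beta\|+\|A\|\|x\|$.

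**2.** Let $z\in\mathcal E$ and $m=k^{1/4}$, so that $\epsilon m^2=o(1)$. Minimize the group Lasso objective under the additional constraints $t_c:=\|x_c\|\le m$. Let $r$ be the residual at the minimizer and $s_c=X_c^Tr$. If $t_c=0$, then $\|s_c\|\le\lambda$. If $t_c>0$, then $\|s_c\|\ge\lambda$ and $x_c=t_cs_c/\|s_c\|$.

On the span of signal block $i$, the residual is $\Pi_\lambda(Le_{i1}+u_i)$, where $u_i=z_i-(Ax)_i$ has norm $O(m)$. Since $L\ge n\lambda$, this block is active. We expand the projection and use $\lambda m^2/L^2=o(\epsilon)$ to obtain
$$
r_{i1}=\lambda+o(\epsilon),\qquad r_{il}=\epsilon u_{il}+o(\epsilon)\quad(l\ge2). \tag{4}
$$
The other coordinates are $r_{cl}=z_{cl}+o(1)$ and $r_0=z_0-\gamma\sum_cx_{c1}=O(m)$.

For $l\ge2$, it follows that $s_{cl}=O(\epsilon m)$, and therefore $x_{cl}=O(\epsilon m^2)=o(1)$. Hence $u_{ij}=z_{ij}-x_{c1}+o(1)$ for $c=(i,j)$, and
$$
s_{c1}=\lambda+\gamma(r_0-\theta_c)+\epsilon\big(g_c-x_{c1}+o(1)\big).
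$$
In particular $s_{c1}=\lambda+o(1)>0$, so $x_{c1}\ge0$ and $r_0\le z_0$. Moreover $t_c=x_{c1}+o(1)$ and $\|s_c\|=s_{c1}+O(\epsilon^2m^2)$. Therefore
$$
t_c+\frac{\|s_c\|-\lambda}{\epsilon}=\frac{r_0-\theta_c}{\delta}+g_c+o(1). \tag{5}
$$
The left side is at least $t_c$ when $t_c>0$, and is nonpositive when $t_c=0$. It follows that
$$
t_c\le(|z_0|+|\theta_c|)/\delta+|g_c|+1=O(\log^3k)<m .
$$
No constraint binds, so by convexity the minimizer is $\hat\beta(y)$. Summing the last bound over $c$ gives
$$
0\le z_0-r_0\le\gamma\sum_ct_c\le\delta\Big(|z_0|+\max_c|\theta_c|+\frac1n\sum_c|g_c|+1\Big). \tag{6}
$$
Block $c$ is active exactly when the right side of (5) is positive. By (6), that side has the sign of $z_0-\theta_c$ whenever $|z_0-\theta_c|>\delta\eta_c$.

**3.** Let $I_0$ be the set of signal blocks, and define
$$
\Psi(z)=\hat\mu(\mu_0+z)-\mu_0+\lambda\sum_ie_{i1}-P_{I_0}z .
$$
On $\mathcal E$, its coordinate along $e_0$ is $O(\log k)$ by (6). All its other coordinates are $O(\epsilon m)$, by (4) and $t_c\le m$. Thus $\|\Psi\|=O(\log k)$ on $\mathcal E$.

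The map $\Psi$ is 2-Lipschitz and $0\in\mathcal E$, so the bound on $\mathbb P(\mathcal E^c)$ gives $\mathbb E\|\Psi\|^2=O(\log^2k)$. Finally $df=kd+\mathbb E\langle z,\Psi(z)\rangle$, and the Cauchy–Schwarz inequality concludes. ∎

We now prove the three statements of the theorem in order.

**1.** Theorem 2.2 of Bellec & Zhang (2021), applied to the Lipschitz map $\hat\mu$ with symmetric Jacobian $J$, gives
$$
\operatorname{Var}\widehat{df}\le\mathbb E\operatorname{tr}J^2+\mathbb E\|Jz\|^2\le df+\mathbb E\|P_Iz\|^2 .
$$
We bound the last term by a sum over supports, as one does for the Lasso. For a fixed set $I'$ of $j$ blocks, $\mathbb E\exp(\|P_{I'}z\|^2/4)\le2^{dj/2}$. Summing over $I'$,
$$
\mathbb E\big[e^{\|P_Iz\|^2/4}\,(2^{d/2}G)^{-K}\big]\le(1+1/G)^G\le e .
$$
Jensen's inequality and $\mathbb EK\le df$ then give
$$
\operatorname{Var}\widehat{df}\le4+(1+2d+4\log G)\,df=o(df^2).
$$
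The claim on the limit laws follows from (2).

**2.** By the quantile transform, there is a nondecreasing $\phi:\mathbb R\to[0,1]$ such that $(1+(d-1)\phi(z_0))/d$ has law $\nu$. Number the null blocks $c=1,\dots,n$. Let $\theta_c$ be $\inf\{u:\phi(u)\ge c/n\}$, truncated to $[-\log k,\log k]$. For $|u|<\log k$, the proportion of thresholds smaller than $u$ lies between $\phi(u^-)-1/n$ and $\phi(u)$.

Take $\delta=(\log k)^{-2}$. By Lemma 1, $\kappa(X)=O(k\log^6k)$ and $df/G\to1$. On $\mathcal E$ we have $\max_c\delta\eta_c=O(1/\log k)$. Since $\phi$ is almost surely continuous at $z_0$, Lemma 1 shows that $(K-k)/n-\phi(z_0)\to0$ in probability. Hence $K/df\to\nu$ in law.

**3.** Keep this $\delta$ and set all $\theta_c=0$. With probability tending to one, $I=\mathcal B$ if $z_0>0$ and $I=I_0$ if $z_0<0$. ∎

### 3.2. Proof of Theorem 2

The solution depends only on the projection of $y$ onto the range of $X$, so we may assume $Q=N$. Dividing $X$ and $\lambda$ by $\|X\|$ leaves $I$ unchanged. We thus assume $\|X\|=1$ and $\|X^{-1}\|=\kappa$.

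We need two lemmas. The first controls the probability that a block is close to a transition. For $0<\tau\le1$, let
$$
\mathcal T_b(\tau)=\{y:0<\|\hat\beta_b\|<\tau\}\cup\{y:0<\lambda-\|s_b\|<\tau/\kappa\}.
$$

**Lemma 2.** *If $y\sim\mathcal N(\mu_0,\mathrm{Id})$, then $\mathbb P(y\in\mathcal T_b(\tau))\le2\tau\sqrt{|b|}$.*

*Proof.* Consider the Lipschitz field $y\mapsto X_b\Pi_\tau(\hat\beta_b)$ at a point outside $\mathcal H$. Its divergence vanishes if $b\notin I$. If $b\in I$, it equals $\operatorname{tr}(\partial\Pi_\tau(\hat\beta_b)H)$, where by (1)
$$
H=[\mathrm{Id}-(X_I^TX_I+D)^{-1}D]_{bb}.
$$
Take an orthonormal basis of the block whose first vector is parallel to $\hat\beta_b$. Both $\partial\Pi_\tau(\hat\beta_b)$ and $D_{bb}$ are then diagonal and nonnegative. The diagonal entries of $H$ are nonnegative because $D\preceq X_I^TX_I+D$, and the first one equals 1.

The divergence is therefore at least $\mathbf 1\{0<\|\hat\beta_b\|<\tau\}$. By Stein's lemma, its mean is at most $\tau\,\mathbb E\|X_b^Tz\|\le\tau\sqrt{|b|}$.

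For the second set, let $\tilde\beta$ be the solution with block $b$ forced to zero, and let $\tilde s=X_b^T(y-X\tilde\beta)$. Then $s_b=\tilde s$ when $b\notin I$. The vector $\tilde\beta$ is a function of $(X_c^Ty)_{c\ne b}$. Given these variables, $\tilde s$ is Gaussian. Its covariance is a Schur complement of $X^TX$, hence is at least $\kappa^{-2}\mathrm{Id}$. So the law of $\kappa\tilde s$ is a mixture of Gaussian laws with identity covariance.

For each of these laws, apply Stein's lemma to the field $\Pi_a-\Pi_{(a-\tau)_+}$ with $a=\kappa\lambda$. Its norm is at most $\tau$, and its divergence is at least $\mathbf 1\{a-\tau<\|\cdot\|<a\}$ almost everywhere. This gives the bound $\tau\sqrt{|b|}$ again. ∎

The second lemma contains the standard formula for the mean projector under determinantal sampling, and an inequality that follows from it. Let $Y$ have independent columns $Y_j$. For a set $S$ of indices, let $\mathcal V(S)=\det(Y_S^TY_S)$, and let $R_S$ be the projector onto the orthogonal complement of the range of $Y_S$.

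**Lemma 3.** *Let $A=U\cup F$ be a disjoint union of index sets, and let $\ell_j>0$ for $j\in F$. Draw $S$, with $U\subset S\subset A$, with probability proportional to $\mathcal V(S)\prod_{j\in S\cap F}\ell_j$. Let $L$ be diagonal, with entries $0$ on $U$ and $1/\ell_j$ on $F$. Then*
$$
\bar R:=\mathbb ER_S=\mathrm{Id}-Y_A(Y_A^TY_A+L)^{-1}Y_A^T,
$$
*and for every vector $h$,*
$$
\sum_{j\in F}\ell_j\langle Y_j,\bar Rh\rangle^2\le\|h\|^2/4 .
$$

*Proof.* Put $M=Y_A^TY_A+L$. Expanding in the entries of $L$,
$$
\det M=\sum_S\mathcal V(S)\prod_{j\in F\setminus S}\ell_j^{-1}.
$$
Apply the same expansion with $h$ appended to the columns indexed by $U$. The left side is multiplied by $\|h\|^2-h^TY_AM^{-1}Y_A^Th$, and each $\mathcal V(S)$ is multiplied by $\langle h,R_Sh\rangle$. The ratio of the two identities gives $\bar R$.

With $u=M^{-1}Y_A^Th$, we have $\bar Rh=h-Y_Au$ and $Y_A^T\bar Rh=Lu$. The sum in the statement thus equals $\langle u,Lu\rangle=\langle Y_Au,h-Y_Au\rangle\le\|h\|^2/4$. ∎

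Let $f(y)=\sum_{b\in I}a_b$ and $f_\tau(\mu)=\mathbb Ef(\mu+\tau z)$. The main task is to show that, for all $\mu$ and $0<\tau\le1$,
$$
\|\nabla f_\tau(\mu)\|^2\le\frac{C\kappa}{\tau^2}\sum_ba_b^2|b|^2\ \mathbb P\big(\mu+\tau z\in\mathcal T_b(\tau)\big)^{1/2}. \tag{7}
$$
There are five steps. We (**1.**) write $\mathrm{Id}-J$ as a mean projector, and (**2.**) find a conditioning under which the active set is determinantal. We then (**3.**) differentiate the selection probabilities and (**4.**) estimate the resulting one-dimensional integrals, which gives (7). Finally (**5.**) we integrate over $\tau$. In steps 1 to 4, $y=\mu+\tau z$.

**1.** Put $w=\hat\beta+s$. By (3),
$$
s_b=\Pi_\lambda(w_b),\qquad\hat\beta_b=w_b-s_b,\qquad y=X\hat\beta+X^{-T}s,
$$
and $y\mapsto w$ is a bi-Lipschitz bijection of $\mathbb R^N$. Write $w_b=\rho_bv_b$, with $\rho_b\in\mathbb R$ and $v_b$ in a fixed half of the unit sphere ($v_b=1$ if $|b|=1$). Let $c(\rho)$ be $\rho$ clipped to $[-\lambda,\lambda]$, and let $t(\rho)=\rho-c(\rho)$. Then $s_b=c(\rho_b)v_b$ and $\hat\beta_b=t(\rho_b)v_b$.

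Complete $v_b$ measurably into an orthonormal basis $O_b$. Call the index of $v_b$ *radial* and the other indices *tangential*. Let $Y$ be the matrix with blocks $X_bO_b$. It depends only on $v=(v_b)_b$.

In these bases, $E=\partial s/\partial w$ is diagonal. Its radial entries are $\mathbf 1\{|\rho_b|<\lambda\}$ and its tangential entries are $|c(\rho_b)|/|\rho_b|$. The Jacobian determinant of $w\mapsto X^Ty$ is
$$
\det\big(Y^TY(\mathrm{Id}-E)+E\big)=\sum_S\mathcal V(S)\prod_{j\in S}(1-E_{jj})\prod_{j\notin S}E_{jj}.
$$
Since $dw_b=|\rho_b|^{|b|-1}d\rho_b\,dv_b$, we obtain
$$
|\det X|\,dy=\sum_S\mathcal V(S)\prod_b|t(\rho_b)|^{n_b}|c(\rho_b)|^{|b|-1-n_b}\,d\rho\,dv. \tag{8}
$$
Here $n_b$ is the number of tangential indices of $b$ in $S$, and $0^0=1$. The sum is restricted to sets $S$ that contain the radial index of $b$ exactly when $|\rho_b|>\lambda$.

Given $y$, draw $S$ with probability proportional to its term in (8). This is the law of Lemma 3, where $U$ and $F$ are the radial and the tangential indices of the active blocks, and $\ell_j=\|\hat\beta_b\|/\lambda$ for $j$ in block $b$. The matrix $L$ is then $D$ in the new bases, so (1) gives
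$$
\mathbb E[R_S\mid y]=\mathrm{Id}-J. \tag{9}
$$

**2.** Define
$$
x=\frac{\sqrt2}{\tau}(\hat\beta,\kappa s)\in\mathbb R^{2N},\qquad B=\frac1{\sqrt2}\big(X,\ \kappa^{-1}X^{-T}\big).
$$
Then $Bx=y/\tau$ and $\|B\|\le1$. Let $\Gamma=(\mathrm{Id}-B^TB)^{1/2}$. Take a standard Gaussian $z'\in\mathbb R^{2N}$ independent of $(y,S)$, and set
$$
\zeta=\Gamma x-z',\qquad\xi=B^T\mu/\tau+\Gamma\zeta .
$$
The density of $(y,\zeta)$ is proportional to
$$
\exp\big(-\tfrac12\|Bx-\mu/\tau\|^2-\tfrac12\|\Gamma x-\zeta\|^2\big),
$$
which is $\exp(-\frac12\|x-\xi\|^2)$ times a function of $\zeta$. Moreover $Z=x-\xi=B^Tz+\Gamma z'$ is standard Gaussian. We write $Z_b$ and $\xi_b$ for the $2|b|$ coordinates attached to block $b$.

Let $\varphi(\rho)=\frac{\sqrt2}\tau(t(\rho),\kappa c(\rho))\in\mathbb R^2$. Let $\pi_b\in\mathbb R^2$ collect the inner products of $v_b$ with the two halves of $\xi_b$. Then $\|Z_b\|^2$ is the sum of $\|\varphi(\rho_b)-\pi_b\|^2$ and a nonnegative function of $(\zeta,v)$. In particular,
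$$
\|\varphi(\rho_b)-\pi_b\|\le\|Z_b\|. \tag{10}
$$

Let $T$ be the set of tangential indices in $S$, and let $\mathcal F$ be the $\sigma$-field generated by $(\zeta,v,T)$. Call $b$ *free* if $n_b=0$. A block that is not free is active. For a free block, set
$$
\omega_b(\rho)=|c(\rho)/\lambda|^{|b|-1}e^{-\|\varphi(\rho)-\pi_b\|^2/2},\qquad
W_b^+=\int_{|\rho|>\lambda}\omega_b,\qquad W_b^-=\int_{|\rho|<\lambda}\omega_b .
$$
Multiply (8) by the density of $(y,\zeta)$. Once $(\zeta,v,T)$ is fixed, $\mathcal V(S)$ is the only factor that couples the blocks. This gives two facts.

- **(a)** Given $\mathcal F$, the set $S$ has the law of Lemma 3. Now $F$ consists of the radial indices of the free blocks, with weights $\ell_b=W_b^+/W_b^-$, and $U$ consists of $T$ and the other radial indices.
- **(b)** Given $\mathcal F$ and $S$, the variable $\rho_b$ of a free block has density $\omega_b/W_b^+$ on $\{|\rho|>\lambda\}$ if $b$ is active, and $\omega_b/W_b^-$ on $\{|\rho|<\lambda\}$ otherwise.

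**3.** Fix a unit vector $h$, and let $p_b(\mu)=\mathbb P(b\in I)$. The functions $y\mapsto(1-(\lambda-\|s_b\|)/\epsilon)_+$ are Lipschitz and bounded by 1. They tend almost everywhere to $\mathbf 1\{b\in I\}$ as $\epsilon\to0$. Since $\partial_hp_b=\mathbb E[\mathbf 1\{b\in I\}\langle z,h\rangle]/\tau$, Gaussian integration by parts and (9) give
$$
\partial_hp_b=\lim_{\epsilon\to0}\frac1\epsilon\,\mathbb E\Big[\mathbf 1\{\lambda-\epsilon<|\rho_b|<\lambda\}\operatorname{sign}(\rho_b)\,\langle X_bv_b,R_Sh\rangle\Big].
$$
The inner product vanishes when $b$ is active. Set
$$
u_b=\langle X_bv_b,\mathbb E[R_S\mid\mathcal F]h\rangle,\qquad\Delta_b=\omega_b(\lambda)-\omega_b(-\lambda).
$$
Conditioning on $(\mathcal F,S)$ and using (b), we get
$$
\partial_hp_b=\mathbb E\big[\mathbf 1\{b\text{ free}\}\,u_b\Delta_b/W_b^-\big].
$$
The passage to the limit is dominated. Indeed $\sup_{|\rho|\le\lambda}\omega_b(\rho)/W_b^-\le C'e^{C'\|\pi_b\|}$ for a deterministic $C'$ depending on the problem, and $\|\pi_b\|\le\|x\|+\|Z\|$ has Gaussian tails.

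By (a) and Lemma 3, $\sum_{b\text{ free}}u_b^2\,W_b^+/W_b^-\le1/4$. The Cauchy–Schwarz inequality, followed by a supremum over $h$, yields
$$
\|\nabla f_\tau(\mu)\|^2\le\frac14\sum_ba_b^2\ \mathbb E\Big[\mathbf 1\{b\text{ free}\}\frac{\Delta_b^2}{W_b^+W_b^-}\Big]. \tag{11}
$$

**4.** Fix a free block and drop its index from $\omega$, $\Delta$ and $W^\pm$. Let $q$ be the second coordinate of $\pi_b$. By the symmetry $(\rho,\pi_b)\mapsto(-\rho,-\pi_b)$, we may treat only $q\ge0$. Put $\Lambda=\sqrt2\kappa\lambda/\tau$, so that $\varphi(\pm\lambda)=(0,\pm\Lambda)$, and let $r=\|\pi_b-\varphi(\lambda)\|$. Then
$$
0\le\Delta=\omega(\lambda)(1-e^{-2\Lambda q})\le\omega(\lambda)\min(1,2\Lambda q).
$$
Consider the window $\mathcal W=\{\rho\ge0:\|\varphi(\rho)-\varphi(\lambda)\|\le1\}$. Let $V^+$ and $V^-$ be the integrals of $\omega$ over its parts $\rho>\lambda$ and $\rho<\lambda$.

If $\|\varphi(\rho)-\varphi(\lambda)\|\le1/(1+r)$, the Gaussian factor of $\omega(\rho)$ is at least $\omega(\lambda)/e$. If $\rho\ge\lambda(1-1/|b|)$, the other factor is at least $1/e$. Hence
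$$
V^+\ge\frac{\tau\,\omega(\lambda)}{C(1+r)},\qquad
V^-\ge\frac{\tau\,\omega(\lambda)}{C\kappa}\min\Big(\frac1{1+r},\frac\Lambda{|b|}\Big).
$$
We also have
$$
\min(1,2\Lambda q)\,\max(1+r,|b|/\Lambda)\le2|b|(1+r).
$$
This is immediate if $\Lambda\ge1$, and it follows from $q\le r+\Lambda$ if $\Lambda<1$. Combining these estimates,
$$
\frac{\Delta^2}{W^+W^-}\le\frac{C\kappa|b|(1+r)^2}{\tau^2}\,\frac{V^+}{W^+}\,\frac{V^-}{W^-}
\le\frac{C\kappa|b|(1+r)^2}{\tau^2}\,\mathbb P(\rho_b\in\mathcal W\mid\mathcal F).
$$
The last inequality holds because, by (b), the conditional probability is a convex combination of the two ratios $V^\pm/W^\pm\in[0,1]$.

On the event $\rho_b\in\mathcal W$, we have $r\le1+\|Z_b\|$ by (10), and almost surely $y\in\mathcal T_b(\tau)$. As $r$ is $\mathcal F$-measurable, the expectation in (11) is at most
$$
\frac{C\kappa|b|}{\tau^2}\,\mathbb E\big[(2+\|Z_b\|)^2\,\mathbf 1\{y\in\mathcal T_b(\tau)\}\big]
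\le\frac{C\kappa|b|^2}{\tau^2}\,\mathbb P(y\in\mathcal T_b(\tau))^{1/2}.
$$
This proves (7).

**5.** Let $(\mathsf B_u)$ be a standard Brownian motion in $\mathbb R^N$. The bounded martingale $f_{\sqrt{1-u}}(\mu_0+\mathsf B_u)$ converges to $f(\mu_0+\mathsf B_1)$ as $u\to1$. By Itô's formula and isometry,
$$
\operatorname{Var}f(\mu_0+z)=\int_0^1\mathbb E\big\|\nabla f_\tau(\mu_0+\mathsf B_{1-\tau^2})\big\|^2\,2\tau\,d\tau .
$$
For $z$ independent of $\mathsf B$, the vector $\mu_0+\mathsf B_{1-\tau^2}+\tau z$ has law $\mathcal N(\mu_0,\mathrm{Id})$. So (7), Jensen's inequality and Lemma 2 bound the variance by
$$
C\kappa\sum_ba_b^2|b|^2\int_0^1\min\big(1,2\tau\sqrt{|b|}\big)^{1/2}\,\frac{d\tau}\tau .
$$
The integral equals $2+\log(2\sqrt{|b|})$. ∎

### 3.3. Proof of Theorem 3

The upper bound follows from Theorem 2 and $0\le K\le G$. For the lower bound, we (**1.**) obtain a variance of order $k^2$ with a condition number of order $k$, and (**2.**) take independent copies.

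**1.** Use the design of Section 3.1 with all $\theta_c=0$ and $\delta=10^{-4}$, which is admissible for large $k$. Then $\mathbb E\eta_c\le6$, so
$$
\mathbb P(|z_0|\le\delta\eta_c)\le\mathbb P(|z_0|\le\sqrt\delta)+\mathbb P(\eta_c\ge\delta^{-1/2})\le0.07 .
$$
By Lemma 1, for $k\ge k_1(d)$,
$$
\mathbb E\Big|\frac{K-k}{n}-\mathbf 1\{z_0>0\}\Big|^2\le0.07+4\,\mathbb P(\mathcal E^c)\le\frac19 .
$$
Here we used that the difference is at most 1 in absolute value on $\mathcal E$, and at most 2 everywhere. The standard deviation of $K/n$ is therefore at least $1/2-1/3$, and $\operatorname{Var}K\ge k^2/36$. Lemma 1 also gives $\kappa(X)\le A_dk$, for a constant $A_d$ that we take larger than $d$.

**2.** Let $k=\lfloor\min(\kappa,G)/A_d\rfloor$. If $k\ge k_1(d)$, form the direct sum of $\lfloor G/(kd)\rfloor$ copies of this problem, and complete it with identity blocks to reach $G$ blocks. Each copy has unit columns, so its extreme singular values lie on either side of 1. The direct sum thus has condition number at most $A_dk\le\kappa$. The model sizes of the summands are independent, so
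$$
\operatorname{Var}K\ge\frac{G}{2kd}\cdot\frac{k^2}{36}\ge c_d\,G\min(\kappa,G).
$$

If $k<k_1(d)$, then $\min(\kappa,G)$ is bounded in terms of $d$. Take $X=\mathrm{Id}$ and $\beta_{0,b}=\lambda e_1$ for every block. The blocks are selected independently, each with probability at least $1/2$. Each is inactive with probability
$$
\mathbb P(\|z_b+\lambda e_1\|\le\lambda)\ge\mathbb P(\|z_b+e_1\|\le1)>0,
$$
because $\lambda\ge1$. Hence $\operatorname{Var}K$ is at least $G$ times a positive constant depending only on $d$, which suffices. ∎

## References

Bakin, S. *Adaptive regression and model selection in data mining problems.* PhD thesis, Australian National University, 1999.

Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 2019.

Bellec, P. C. and Zhang, C.-H. Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 2021. arXiv:1811.04121.

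Bernardi, M., Canale, A., and Stefanucci, M. Degrees of freedom in penalized regression: model selection with adaptive penalties. arXiv:2511.21595, 2025.

Dereziński, M., Khanna, R., and Mahoney, M. W. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020. arXiv:2002.09073.

Vaiter, S., Deledalle, C., Peyré, G., Fadili, J., and Dossal, C. The degrees of freedom of the group Lasso. arXiv:1205.1481, 2012a.

Vaiter, S., Deledalle, C., Peyré, G., Fadili, J., and Dossal, C. The degrees of freedom of the group Lasso for a general design. arXiv:1212.6478, 2012b.

Vaiter, S., Deledalle, C., Fadili, J., Peyré, G., and Dossal, C. The degrees of freedom of partly smooth regularizers. *Annals of the Institute of Statistical Mathematics*, 2017. arXiv:1404.5557.

Yuan, M. and Lin, Y. Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society B*, 68(1):49–67, 2006.

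Zhou, Q. and Min, S. Estimator augmentation with applications in high-dimensional group inference. *Electronic Journal of Statistics*, 2017. arXiv:1610.08621.

Zou, H., Hastie, T., and Tibshirani, R. On the "degrees of freedom" of the Lasso. *Annals of Statistics*, 35(5):2173–2192, 2007.
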